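# Maximum Principle and Boundedness of Optimal Controls for Coercive Problems under a Typical Continuous Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study optimal control problems with unbounded controls and with data that are only Borel measurable in the state and the control. We assume power coercivity, the availability of a bounded control of bounded cost, Hölder dependence on time with a constant polynomial in the control, and attainment of the maximum in the Hamiltonian. The state argument is shifted by a known continuous path, and a continuous price of the velocity is added to the utility. We prove that almost every periodic perturbation of this kind, in the sense of prevalence, regularizes all these problems at once. The Hamiltonian system then has a $C^\infty$ local flow. On a finite horizon with a smooth terminal reward, optimal controls exist, are bounded, and satisfy the normal maximum principle, and the value function is $C^\infty$ outside a closed set of codimension at least one. On the infinite horizon with a positive discount rate, existence, local boundedness, and the normal maximum principle hold for a dense set of initial states. They hold for all initial states if the Hamiltonian is superlinear or the discount rate is large. In the latter case the maximum principle with a bound on the adjoint variable is also sufficient for optimality.

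**Keywords:** infinite horizon, Pontryagin maximum principle, unbounded controls, Lavrentiev phenomenon, regularization by noise.

## 1. INTRODUCTION

Economic models often have irregular data. Investment has no natural upper bound, fixed costs make the utility discontinuous in the control, and thresholds make it discontinuous in the state. Aseev and Veliov [2], continuing [1], proved a normal form maximum principle on the infinite horizon that admits the first two features. Besides a growth condition at infinity, they require the dynamics $f$ and the utility $f^0$ to be differentiable in the state, with

$$|f_x(t,x,u_*(t))|+|f^0_x(t,x,u_*(t))|\le\varphi(t) \tag{1.1}$$

in a tube around the optimal trajectory for some locally integrable $\varphi$. Other approaches to the condition at infinity can be found in [6, 18].

Three local difficulties remain. First, (1.1) is a hypothesis on the unknown optimal control, and it cannot simply be dropped. Ball and Mizel [4] found coercive polynomial Lagrangians whose minimizers have unbounded derivatives and violate the Euler–Lagrange equation. The known substitutes for (1.1) are further Lipschitz, growth, or structural conditions [9, 10]. Second, without convexity and semicontinuity an optimal control may fail to exist. Third, the Hamiltonian system is in general discontinuous, and its singularities can persist under smooth perturbations of the data [19].

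We show that the three difficulties disappear together under an arbitrarily small continuous perturbation depending on time alone. One perturbation serves for all problems that satisfy the coercivity, boundedness, time regularity, and attainment conditions (B1)–(B4) below. No convexity, continuity in the state, or condition like (1.1) is assumed. For the perturbed problems we obtain the following results.

- Extremals form a $C^\infty$ local flow. The adjoint variable obeys a Gronwall type estimate whose constant is controlled by the cost of the process (Theorem 3.1).
- On a finite horizon with smooth rewards, optimal controls exist, and each of them is bounded and generated by an extremal. Outside a closed set of initial states of codimension at least one, the optimal trajectory is unique and the value function is $C^\infty$ (Theorem 4.1).
- On the infinite horizon with a positive discount rate, existence, local boundedness, and the normal maximum principle hold wherever the value function has a one-sided Lipschitz bound. For large discount rates the optimal trajectory is characterized completely (Theorem 4.2).
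- If the Hamiltonian is superlinear, controls that are optimal for fixed endpoints are bounded (Theorem 4.3). In particular, the perturbation removes the singular minimizers and the Lavrentiev gap from the examples of Ball and Mizel.

The smoothing of differential equations by a fixed irregular path was developed by Catellier and Gubinelli [8]. Harang and Perkowski [15] found paths that yield $C^\infty$ flows, and Galeati and Gubinelli [14] proved prevalence results. The first inequality in (2.5), estimate (2.8), and Lemma 3.1 are versions of their results, which we prove in the form needed here. That theory allows blow-up for vector fields of superlinear growth, and such fields are what unbounded controls produce. Our main new step excludes the blow-up. It combines the relative estimate (2.9) with a decomposition of the Hamiltonian according to the size of the control.

Maximum principles for systems driven by rough signals are given in [3, 11], and a stochastic one for irregular drifts in [5]. Generic existence theorems in which the perturbation is chosen for the individual problem appear in [17].

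All our statements concern the perturbed problem, and the perturbation is known in advance to the decision maker. The paths we use are not Hölder continuous, so Brownian motion is not covered. State constraints are not treated.

Section 2 contains the assumptions and the averaging estimates. Section 3 studies the Hamiltonian system, Section 4 proves the optimality results, and Section 5 gives two examples.

## 2. STATEMENT OF THE PROBLEM AND PRELIMINARY RESULTS

Let $f\colon[0,\infty)\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $g\colon[0,\infty)\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ be Borel functions, and let $U\colon\mathbb R^n\to2^{\mathbb R^m}$ have a Borel graph. Put $d=2n$. Given $\rho\in\mathbb R$ and a bounded continuous path $\omega=(w,\pi)\colon[0,\infty)\to\mathbb R^d$, problem (P) reads

$$J=\int_0^\infty e^{-\rho t}\big[g(t,x(t)+w(t),u(t))+\langle\pi(t),\dot x(t)\rangle\big]\,dt\to\max, \tag{2.1}$$

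$$\dot x(t)=f(t,x(t)+w(t),u(t)),\qquad u(t)\in U(x(t)+w(t)), \tag{2.2}$$

with $x(0)=x_0$. The expression in square brackets is the *utility*. A *process* on a time interval consists of a locally absolutely continuous $x$ and a measurable $u$ that satisfy (2.2) a.e. and have locally integrable utility. We write $J_{s,t}$ for the integral over $[s,t]$ and put

$$H(t,x,p)=\sup_{u\in U(x)}\big\{\langle p,f(t,x,u)\rangle+g(t,x,u)\big\}. \tag{2.3}$$

**Assumption (B).** *There are $c_0\ge1$, $r>1$, $\sigma\ge0$, and $\kappa\in(0,1]$ such that for all $x,p\in\mathbb R^n$ and all $t,s\ge0$ with $|t-s|\le1$:*

(B1) *$|f(t,x,u)|\le c_0(1+|u|)$ and $g(t,x,u)\le c_0-|u|^r/c_0$ for $u\in U(x)$;*

(B2) *some $u\in U(x)$ satisfies $|u|\le c_0$ and $g(t,x,u)\ge-c_0$;*

(B3) *$|f(t,x,u)-f(s,x,u)|+|g(t,x,u)-g(s,x,u)|\le c_0(1+|u|)^\sigma|t-s|^\kappa$ for $u\in U(x)$;*

(B4) *the supremum in (2.3) is attained.*

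The letter $C$ denotes constants that may change from line to line, and $[z]_\alpha$ is the Hölder seminorm of order $\alpha$. By (B1),

$$g+\langle\pi,f\rangle\le C-|u|^r/C. \tag{2.4}$$

Hence every process has $u\in L^r_{\rm loc}$, and $x$ is locally Hölder of order $1-1/r$.

By (B1) and (B2), the maximizers in (2.3) are uniformly bounded when $p$ is bounded. So for bounded $p$ the function $H$ is bounded, Lipschitz in $p$, and $\kappa$-Hölder in $t$, uniformly in $x$. It is convex in $p$. It is also universally measurable, because the sets $\{H>c\}$ are projections of Borel sets.

The *occupation measure* of a path on an interval is the image of Lebesgue measure under the path.

**Definition 2.1.** *The path $\omega$ is regularizing if its occupation measure on each interval $I$ with $|I|\le1$ has a $C^\infty$ density $L_I$ and, for all $k\in\mathbb N$ and $\varepsilon\in(0,1)$,*

$$\|L_I\|_{C^k}\le C|I|^{1-\varepsilon},\qquad|\nabla L_I(\xi)|\le C\,L_I(\xi)^{1-\varepsilon}, \tag{2.5}$$

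*where $C$ does not depend on $I$ or $\xi$.*

**Proposition 2.1.** *There is a Gaussian process $X$ with continuous $1$-periodic paths such that, for every continuous $1$-periodic $\omega_0$, the path $\omega_0+X$ is almost surely regularizing.*

This is the sense (prevalence [16]) in which almost every periodic path is regularizing. Other periods follow by rescaling time. Nonzero multiples of a regularizing path are regularizing, so the perturbation can be arbitrarily small.

**Proof.** Let $X_j$ be the $1$-periodic piecewise linear interpolation of standard Gaussian vectors placed at the points $i2^{-j}$, $0\le i<2^j$, all these vectors being independent. Almost surely $\sup|X_j|=O(\sqrt j)$. Hence $X=\sum_{j\ge1}j^{-2}X_j$ converges uniformly.

By periodicity it suffices to consider $I\subset[0,1]$. Let $L_I$ be the occupation measure of $\omega_0+X$, and let $L^j_I$ be its conditional expectation given all $X_i$ with $i\ne j$. Then $L^j_I$ is an integral over $I$ of isotropic Gaussian densities with standard deviations in $[j^{-2}/2,\,j^{-2}]$.

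Regard measures as elements of the Hilbert space $W^{-d,2}(\mathbb R^d)$. For the $2^j$ dyadic cells $I_i$, the differences $L_{I_i}-L^j_{I_i}$ are conditionally centered and have norm at most $C2^{-j}$. Those with even $i$ are conditionally independent, and so are those with odd $i$. Doob's inequality gives

$$\mathbb E\sup_I\|L_I-L^j_I\|^2_{W^{-d,2}}\le C2^{-j}.$$

Thus almost surely $\sup_I\|L_I-L_I^j\|_{W^{-d,2}}\le C2^{-j/3}$ for all $j$. Each Sobolev norm of $L^j_I$ grows at most polynomially in $j$. Interpolating the norms of $L_I^{j+1}-L_I^j$ and summing, we find that $L_I$ is smooth and $\|L_I-L_I^j\|_{C^k}\le C2^{-j/7}$.

Each of the Gaussian densities $\phi$ above satisfies $|\nabla\phi|\le Cj^3\phi$ within $j$ standard deviations of its center, and $|\nabla\phi|\le C2^{-j}$ elsewhere. Therefore, for all $j$,

$$\|L_I\|_{C^k}\le C\big(j^{2k+2d}|I|+2^{-j/7}\big),\qquad|\nabla L_I|\le Cj^3\big(L_I+2^{-j/7}\big).$$

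Take $2^{-j/7}$ comparable to $|I|$ in the first inequality and to $L_I(\xi)$ in the second, letting $j\to\infty$ if $L_I(\xi)=0$. This gives (2.5). □

From now on (B) holds and $\omega$ is regularizing.

Let $\mathcal B$ be the class of universally measurable functions $h(t,z)$, $z\in\mathbb R^d$, which on bounded sets are bounded and $\kappa$-Hölder in $t$ uniformly in $z$. Fix a closed ball $B$ containing the range of $\omega$, and put

$$\|h\|_*=\sup\big\{|\langle h,\phi\rangle|:\ \phi\in C^\infty,\ \operatorname{supp}\phi\subset B,\ \|\phi\|_{C^1}\le1\big\}.$$

Translating a function bounded by $1$ through a vector $a$ changes it by at most $C|a|$ in this seminorm.

**Lemma 2.1.** *Let $h\in\mathcal B$, and let $z$ be a Hölder path on a compact interval $I$ with $|I|\le1$. Then $G(\xi)=\int_Ih(t,z(t)+\omega(t)+\xi)\,dt$ is of class $C^\infty$, so that we may define*

$$\int_I\partial^\beta h(t,z+\omega)\,dt:=\partial^\beta G(0). \tag{2.6}$$

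*Put $h_t=h(t,z(t)+\cdot\,)$, and suppose that for some $\alpha\in(0,1]$ and $K\ge1$*

$$|h_t|\le1\ \text{ on }B,\qquad\|h_t-h_s\|_*\le K|t-s|^\alpha. \tag{2.7}$$

*Then for every $\varepsilon\in(0,1)$, with $C$ depending only on $\omega,\alpha,\beta,\varepsilon$,*

$$\Big|\int_I\partial^\beta h(t,z+\omega)\,dt\Big|\le CK^\varepsilon|I|^{1-\varepsilon}, \tag{2.8}$$

$$\Big|\int_I\nabla h(t,z+\omega)\,dt\Big|\le CK^\varepsilon\Big(\int_Ih(t,z+\omega)\,dt\Big)^{1-\varepsilon}\quad\text{if }h\ge0. \tag{2.9}$$

*If pairs $(h^j,z^j)$ satisfy (2.7) with common constants and $h^j_t\to h_t$ weakly on $B$ for each $t$, then their integrals (2.6) converge to that of $(h,z)$.*

If $\alpha\le\kappa$ and $[z]_\alpha<\infty$, then (2.7) holds after division of $h$ by a constant, with $K\le C(1+[z]_\alpha)$.

**Proof.** Divide $I$ into $N=2^l$ equal intervals $I_i$ with left endpoints $s_i$, and set

$$\Sigma^\beta_N=\sum_i\langle\partial^\beta h_{s_i},L_{I_i}\rangle.$$

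Move the derivatives to the densities and use (2.7) and (2.5) with $\varepsilon=\alpha/2$. This gives $|\Sigma^\beta_{2N}-\Sigma^\beta_N|\le CK|I|N^{-\alpha/2}$. Hence the sums have a limit, and

$$|\Sigma^\beta_\infty-\Sigma^\beta_N|\le CK|I|N^{-\alpha/2}. \tag{2.10}$$

We claim that $\Sigma^0_\infty=G(0)$. This is clear if $h$ is continuous and independent of $t$. For any integrable $h$ independent of $t$, the same estimates give $|\Sigma_\infty^0|\le C(z)\|h\|_{L^1}$. So the occupation measure of $z+\omega$ has a bounded density, and the claim extends to all such $h$ by approximation in $L^1$. For general $h\in\mathcal B$, freeze its first argument on $M$ dyadic intervals. This changes $G(0)$ and the sums $\Sigma^0_N$, $N\ge M$, by $O(M^{-\kappa})$, and the claim follows.

Now replace $z$ by $z+\xi$. The sums $\Sigma_N^0$ are smooth in $\xi$, and their derivatives $\Sigma_N^\beta$ converge locally uniformly. Thus $G\in C^\infty$ and $\partial^\beta G(0)=\Sigma^\beta_\infty$. The convergence assertion follows from (2.10).

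By (2.5), $|\Sigma^\beta_N|\le CN^\varepsilon|I|^{1-\varepsilon}$. Taking $N$ comparable to $K^{2/\alpha}$ and renaming $\varepsilon$ gives (2.8).

Finally, let $h\ge0$ and $G(0)<\mu\le2$. Take $N$ comparable to $(K/\mu)^{2/\alpha}$ and put $\mu_i=\langle h_{s_i},L_{I_i}\rangle$. Then $\sum\mu_i\le C\mu$ by (2.10). The second inequality in (2.5), the bound $0\le h_{s_i}\le1$, and Hölder's inequality give

$$|\langle\nabla h_{s_i},L_{I_i}\rangle|\le C\int_B(h_{s_i}L_{I_i})^{1-\varepsilon}\,d\xi\le C\mu_i^{1-\varepsilon}.$$

Consequently,

$$|\nabla G(0)|\le CN^\varepsilon\mu^{1-\varepsilon}+C\mu\le CK^{2\varepsilon/\alpha}\mu^{1-\varepsilon-2\varepsilon/\alpha}.$$

Let $\mu\downarrow G(0)$ and rename $\varepsilon$ to obtain (2.9). □

Definition (2.6) extends to longer intervals by additivity.

**Lemma 2.2.** *Let $z=(x,p)$ be a Hölder path. For a.e. $t$, the function $H(t,x(t)+w(t),\cdot)$ is differentiable at $p(t)+\pi(t)$, and $\int H_p(t,z+\omega)\,dt$ in the sense of (2.6) is the Lebesgue integral of this gradient. There is a measurable $u(t)\in U(x(t)+w(t))$ with*

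$$\langle p+\pi,f(t,x+w,u)\rangle+g(t,x+w,u)\overset{\rm a.e.}{=}H(t,z+\omega). \tag{2.11}$$

*Every such $u$ is essentially bounded on compact intervals and satisfies $f(t,x+w,u)=H_p(t,z+\omega)$ a.e.*

**Proof.** The one-sided derivatives of a convex function in two opposite directions have a nonnegative sum. By the smoothness of $G$ and dominated convergence, this sum integrates to zero for each coordinate direction in $p$. This proves the first assertion.

The pairs $(t,u)$ satisfying the constraint and (2.11) form a Lebesgue–Borel measurable set with nonempty sections. Such a set has a Lebesgue measurable selection by the Yankov–von Neumann–Aumann theorem, used in the same way in [2]. Maximizers are bounded for bounded $p$, and the velocity of a maximizer is a subgradient of $H$ in $p$. □

**Definition 2.2.** *An extremal is a locally Hölder path $z=(x,p)$ satisfying*

$$\dot x=H_p(t,z+\omega),\qquad\dot p=\rho p-H_x(t,z+\omega) \tag{2.12}$$

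*in integrated form, with the integrals (2.6). It generates a process $(x,u)$ if the maximum condition (2.11) holds.*

By Lemma 2.2, every extremal generates a process with locally bounded control and with utility $H(t,z+\omega)-\langle p,\dot x\rangle$.

Suppose that $U$ is constant and $f,g$ are differentiable in $x$ with locally bounded derivatives. Under shifts of $x$, the integral of the left side of (2.11) minorizes that of the right side and touches it at zero shift. Their gradients therefore agree. Thus (2.11), (2.12) reduce to the usual normal maximum principle with $\psi=e^{-\rho t}p$.

## 3. HAMILTONIAN SYSTEM

On an interval $I$ of length $\tau\le1$ we use the norm $\|z\|=\sup|z|+\tau^{3/4}[z]_{3/4}$. Young's inequality [20] states that

$$\Big\|\int_s^{\,\cdot}a\,dF\Big\|\le C\|a\|\,\|F\|,\qquad s\in I, \tag{3.1}$$

with $C$ independent of $I$. Let $\mathcal B_R$ consist of the functions in $\mathcal B$ whose absolute value and Hölder constant in $t$ are at most $R$ on $I\times\mathbb R^d$.

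**Lemma 3.1.** *For every $R\ge1$ there is $\tau_0>0$ with the following property. Let $\tau\le\tau_0$, $s\in I$, and $[y]_{3/4}\le R$. Let $A$ be a matrix with $\tau|A|\le1$, and let each component of $b$ be a first order distributional $z$-derivative of a function in $\mathcal B_R$. Then for $\tau|A\zeta|<R$ the equation*

$$\dot z=Az+b(t,z+y+\omega),\qquad z(s)=\zeta, \tag{3.2}$$

*has a unique Hölder solution on $I$. It is $C^\infty$ in $\zeta$, and*

$$\big\|\partial_\zeta^\beta\big(z-e^{A(t-s)}\zeta\big)\big\|\le C_\beta\tau^{1/2},\qquad|\beta|\ge0. \tag{3.3}$$

*The solutions obtained after mollifying $b$ in $z$ also satisfy (3.3). They converge to $z$ locally uniformly together with all $\zeta$-derivatives. For $h\in\mathcal B_R$, the integral $\int_Ih(t,z+y+\omega)\,dt$ is $C^\infty$ in $\zeta$, with derivatives bounded by $C_\beta$. The constants depend only on $\beta,R,\kappa,\omega$.*

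**Proof.** First let $b$ be mollified, and put $F(t)=\int_s^tb(t',z+y+\omega)\,dt'$. Variation of constants gives $\|z-e^{A(t-s)}\zeta\|\le C\|F\|$, so that $[z]_{3/4}\le C\tau^{-3/4}(1+\|F\|)$. By (2.8) with $\varepsilon=1/4$,

$$\|F\|\le C\tau^{3/4}(1+[z]_{3/4})^{1/4}\le C\tau^{1/2}(1+\|F\|)^{1/4}.$$

Hence $\|F\|\le C\tau^{1/2}$. By (2.8) again, the primitive $F_k$ of $D^kb(t,z+y+\omega)$ vanishing at $s$ has norm at most $C_k\tau^{1/2}$.

Differentiate (3.2) in $\zeta$. The integral equation for $\partial_\zeta^\beta z$ contains the term $\int dF_1\,\partial^\beta_\zeta z$, which (3.1) allows us to absorb if $\tau_0$ is small. The other terms coming from $b$ are integrals of products of lower derivatives against $dF_k$. Induction gives (3.3), with $\tau_0$ independent of $\beta$. The same computation bounds the derivatives of the integral of a mollified $h$.

These bounds do not depend on the mollification. The Arzelà–Ascoli theorem and the last assertion of Lemma 2.1 give a solution of (3.2) with the stated properties as a limit along a subsequence.

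It remains to prove uniqueness, which also gives convergence of the whole family. By (2.8), any two Hölder solutions $z,\tilde z$ are $3/4$-Hölder and obey the first bound above. For mollified $b$, the mean value formula, (2.8), and (3.1) give

$$\Big\|\int_s^{\,\cdot}\big[b(t,z+y+\omega)-b(t,\tilde z+y+\omega)\big]dt\Big\|\le C\tau^{1/2}\|z-\tilde z\|.$$

This inequality persists when the mollification is removed. Thus $\|z-\tilde z\|\le C\tau^{1/2}\|z-\tilde z\|$, and $z=\tilde z$ for small $\tau_0$. □

To apply the lemma to (2.12) with $|p(s)|\le P$, take $A(x,p)=(0,\rho p)$ and $y=0$. Multiply $H$ by a smooth cutoff in $p$ that equals $1$ for $|p|\le3P+2+\sup|\pi|$. If $\tau\le\tau_0(P)$ and $|\rho|\tau\le1$, then

$$(x(t),p(t))=\big(x(s),\,e^{\rho(t-s)}p(s)\big)+O(\tau^{1/2}) \tag{3.4}$$

in the sense of (3.3). In particular $|p|\le3P+1$, so the cutoff has no effect. The constants do not depend on $\rho$ or $s$.

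**Theorem 3.1.** *Let (B) hold, let $\omega$ be regularizing, and let $\rho\in\mathbb R$.*

(i) *Each initial condition $z(s)=\zeta$ determines a unique maximal extremal. For fixed $s,t$, the map $\zeta\mapsto z(t)$ is defined on an open set and is of class $C^\infty$.*

(ii) *For all $T,E>0$ there is $C$ such that every extremal on a compact interval of length at most $T$ which generates a process with $\int|u|^r\,dt\le E$ satisfies*

$$\max\,(1+|p|)\le C\min\,(1+|p|). \tag{3.5}$$

(iii) *Every bounded sequence of extremals on a compact interval has a subsequence converging uniformly to an extremal, with convergence of the corresponding values $J_{s,t}$.*

**Proof.** Assertion (i) follows by composing the local flows (3.4). In (iii), formula (3.4) bounds the Hölder seminorms, and Lemma 2.1 allows passage to the limit in (2.12). It also shows that the bounded functions $H(t,z+\omega)$ and $\dot x$ converge weakly. Hence so do the utilities.

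We prove (ii). Fix $\alpha$ with $0<\alpha\le\min\{\kappa,3/4\}$ and $r(1-\alpha)>1$. On a subinterval $I_0$ of length at most $1$ put

$$P=1+\max_{I_0}|p|,\qquad K=1+[p]_\alpha/P<\infty .$$

We shall bound $K$ independently of $P$. Note that $[x]_\alpha\le C(E)$.

Let $H_j$, $j\ge0$, be the supremum (2.3) restricted to $|u|\le2^jc_0$. Put $D_0=H_0$ and $D_j=H_j-H_{j-1}\ge0$ for $j\ge1$. On the region where the momentum argument has norm at most $CP$, we have $H=\sum D_j$, and the sum is finite. By (B1)–(B3), on this region $D_j$ is bounded by $C2^jP$, has Lipschitz constant $C2^j$ in the momentum, and has Hölder constant $C2^{\sigma j}P$ in $t$.

It follows that $h=D_j/(C2^jP)$ satisfies (2.7) with the constant $C2^{\sigma j}K$. Indeed, the increment of $x$ is estimated as a translation in $\|\cdot\|_*$. The increments of $t$ and $p$ are estimated in the supremum norm, and the latter contributes only $C[p]_\alpha/P$.

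If $j\ge1$ and $|u(t)|\le2^{j-1}c_0$, the maximum condition gives $H_{j-1}=H_j=H$ at the point $(t,z(t)+\omega(t))$. Thus $h$ vanishes there. For every interval $I\subset I_0$, Chebyshev's inequality yields

$$\int_Ih(t,z+\omega)\,dt\le C\min\{|I|,2^{-rj}\}.$$

Apply (2.9) for $j\ge1$ and (2.8) for $j=0$:

$$\Big|\int_IH_x(t,z+\omega)\,dt\Big|\le CPK^\varepsilon\sum_{j\ge0}2^{j(1+\sigma\varepsilon)}\min\{|I|,2^{-rj}\}^{1-\varepsilon}\le CPK^\varepsilon|I|^\alpha\sum_{j\ge0}2^{j(1+\sigma\varepsilon-r(1-\varepsilon-\alpha))}.$$

The series converges for small $\varepsilon$, because $r(1-\alpha)>1$. The adjoint equation now gives $K\le CK^\varepsilon$, and so $K\le C$.

Thus $[p]_\alpha\le CP$. If $C|I_0|^\alpha\le1/2$, then $P\le2(1+\min_{I_0}|p|)$. Covering the given interval by a bounded number of such intervals proves (3.5). □

Estimate (3.5) is what (1.1) would give through Gronwall's inequality. Here it follows from coercivity.

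## 4. MAXIMUM PRINCIPLE

We first relate extremals to optimal processes on short intervals.

**Lemma 4.1.** *For every $R$ there is $\tau_1>0$, independent of $\rho$, with the following property. Let $\varphi\in C^2$ have first and second derivatives bounded by $R$. Let $0<s'-s\le\tau_1$ and $|\rho|(s'-s)\le1$. For each $a\in\mathbb R^n$ exactly one extremal satisfies $x(s)=a$ and $p(s')=\nabla\varphi(x(s'))$. A process starting from $(s,a)$ maximizes $J_{s,s'}+e^{-\rho s'}\varphi(x(s'))$ if and only if it is generated by this extremal. If $e^{-\rho s}S(a)$ denotes the maximum, then $S\in C^1$ and $\nabla S(a)=p(s)$.*

**Proof.** Let $H^\eta$ be the mollification of the Hamiltonian, cut off as in (3.4). Consider its extremals with terminal data $(\xi,\nabla\varphi(\xi))$. By (3.4), for small $\tau_1$ the derivative of $\xi\mapsto x(t)$ differs from the identity by at most $1/2$. This map is therefore a diffeomorphism of $\mathbb R^n$. The same holds for $H$, which proves the first assertion.

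The method of characteristics gives a classical solution of

$$S^\eta_t-\rho S^\eta+H^\eta(t,x+w,\nabla S^\eta+\pi)=0,\qquad S^\eta(s',\cdot)=\varphi.$$

By Lemma 3.1, the fields $Q^\eta=\nabla S^\eta$ are bounded, Lipschitz in $x$, and Hölder in $t$, uniformly in $\eta$. They converge locally uniformly, together with $D_xQ^\eta$. The graph of the limit $Q(t,\cdot)$ is filled by the extremals of $H$ with the above terminal data.

For any process from $(s,a)$ put $z^\eta(t)=(x(t),q^\eta(t))$, where $q^\eta(t)=Q^\eta(t,x(t))$. The chain rule gives

$$J_{s,s'}+e^{-\rho s'}\varphi(x(s'))=e^{-\rho s}S^\eta(s,a)-\int_s^{s'}e^{-\rho t}\big[H^\eta(t,z^\eta+\omega)-\langle q^\eta+\pi,f\rangle-g\big]\,dt. \tag{4.1}$$

The paths $z^\eta$ are uniformly Hölder and converge to $z=(x,q)$, where $q(t)=Q(t,x(t))$. By Lemma 2.1, the integral in (4.1) converges to the same integral with $H$ and $q$. Hence $S^\eta(s,a)$ has a limit $S(a)$.

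The limiting integrand is nonnegative, and it vanishes for the processes generated by our extremal. Thus $e^{-\rho s}S(a)$ is the maximum, and $\nabla S=Q(s,\cdot)$.

Conversely, an optimal process satisfies (2.11) with $p=q$. By Lemma 2.2, $\dot x=H_p(t,z+\omega)$. The characteristic equations give

$$\dot q^\eta=\rho q^\eta-H^\eta_x(t,z^\eta+\omega)+D_xQ^\eta(t,x(t))\big[\dot x-H_p^\eta(t,z^\eta+\omega)\big].$$

The last bracket is bounded and tends weakly to zero by Lemma 2.1, while its coefficient converges uniformly. Integrating and passing to the limit shows that $(x,q)$ is an extremal. □

Now fix $0<t_1<\dots<t_l=T$ and smooth functions $\varphi_1,\dots,\varphi_l$, bounded together with each of their derivatives. Problem $(P_T)$ is to maximize

$$J_{0,T}+\sum_ie^{-\rho t_i}\varphi_i(x(t_i))$$

over processes with $x(0)=x_0$. Denote its value by $V_T(x_0)$.

A *broken extremal* satisfies (2.12) between the times $t_i$, has continuous $x$, and obeys

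$$p(t_i-0)=p(t_i+0)+\nabla\varphi_i(x(t_i)),\qquad p(T+0):=0.$$

For $l=1$ this is an extremal with the usual terminal condition. We write $D^-$ for the Fréchet subdifferential. A function is *semiconvex* if it becomes convex after adding a multiple of $|x|^2$.

**Theorem 4.1.** *Let (B) hold, let $\omega$ be regularizing, and let $\rho\in\mathbb R$.*

(i) *Problem $(P_T)$ has an optimal process for every $x_0$. Every optimal process is generated by a broken extremal with $p(0)\in D^-V_T(x_0)$. The optimal controls are essentially bounded, uniformly in $x_0$.*

(ii) *The function $V_T$ is Lipschitz and semiconvex. Outside a closed set of Hausdorff dimension at most $n-1$, it is of class $C^\infty$, and the optimal trajectory is unique and depends on $x_0$ in a $C^\infty$ manner.*

**Proof.** Let $e^{-\rho t}V(t,a)$ be the value of the problem started at $(t,a)$, counting only the rewards with $t_i>t$. Call $t$ *good* if for every $a$ an optimal process exists and each optimal process is generated by a broken extremal with $p(t+0)\in D^-V(t,a)$. The time $T$ is good. Let $t$ be good. The constants below do not depend on $t$ or $a$.

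*Step 1: a bound on the adjoint variable.* For a bounded, piecewise $3/4$-Hölder path $p(\cdot)$ consider

$$\dot{\tilde x}(s)=H_p\big(s,\tilde x(s)+w(s),p(s)+\pi(s)\big),\qquad\tilde x(t)=\zeta. \tag{4.2}$$

Lemma 3.1 with $A=0$ and $y=(0,p)$ solves this equation on successive intervals. By Lemma 2.2, the solution is the trajectory of a process with utility $H-\langle p,\dot{\tilde x}\rangle$.

Taking $p=0$ gives a process with bounded utility from any initial point. By (2.4), the integrals $\int|u|^r$ of all optimal processes are then bounded. Theorem 3.1(ii), applied backward from $T$, bounds their adjoint variables by a constant $P$. Their Hölder seminorms between the times $t_i$ are bounded by (3.4).

*Step 2: semiconvexity.* In (4.2) take the adjoint variable of an optimal process from $(t,a)$. Let $e^{-\rho t}W(\zeta)$ be the total reward of the resulting process. Then $W\le V(t,\cdot)$, and $W(a)=V(t,a)$ by uniqueness. By Lemma 3.1 and (3.1), the first and second derivatives of $W$ are uniformly bounded. Hence $V(t,\cdot)$ is Lipschitz and semiconvex with uniform constants.

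*Step 3: continuation.* Put $\tilde V=V(t,\cdot)+\varphi_i$ if $t=t_i$, and $\tilde V=V(t,\cdot)$ otherwise. By Step 2, there is a uniform constant $R$ such that for all $a$ and $q\in D^-\tilde V(a)$ the function

$$\varphi_{a,q}(x)=\tilde V(a)+\langle q,x-a\rangle-R\big(\sqrt{1+|x-a|^2}-1\big)$$

lies below $\tilde V$ and touches it at $a$. Lemma 4.1 applies to all these functions with one step length $\tau$.

Let $s\ge0$ satisfy $0<t-s\le\tau$, with no $t_i$ in $(s,t)$. By dynamic programming, $V(s,\cdot)$ is the value of the problem on $[s,t]$ with terminal reward $\tilde V=\max\varphi_{a,q}$. By Lemma 4.1, it suffices to maximize over a bounded family of extremals. Theorem 3.1(iii) shows that the maximum is attained.

Take any optimal process from time $s$, and put $a=x(t)$. Its tail is generated by a broken extremal, and the jump condition gives a vector $q=p(t-0)\in D^-\tilde V(a)$. Its part on $[s,t]$ is optimal for $\tilde V$, hence also for $\varphi_{a,q}$. By Lemma 4.1, this part is generated by the extremal ending at $(a,q)$. The value $S$ in that lemma lies below $V(s,\cdot)$ and touches it at $x(s)$. Thus $p(s+0)\in D^-V(s,x(s))$, and $s$ is good.

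After finitely many steps, $0$ is good. This proves (i) and the first assertion of (ii).

*Step 4: smoothness.* We use the argument of Fleming [13]. Broken extremals with $x(T)=\xi$ exist on $[0,T]$ for $\xi$ in an open set. Their initial values $(X(\xi),\Pi(\xi))$ are $C^\infty$ in $\xi$. Let $\Gamma(a)$ be the set of endpoints of optimal trajectories from $a$. By Step 1 and Theorem 3.1(iii), $\Gamma$ is locally bounded and has a closed graph. Hence the set

$$\Omega=\{a:\ \Gamma(a)=\{\xi\}\ \text{for some }\xi\text{ with }\det DX(\xi)\ne0\}$$

is open, and on it $\Gamma$ is a local inverse of $X$. The smooth map $\Pi\circ\Gamma$ is a selection of $D^-V_T$, so $V_T\in C^\infty(\Omega)$.

If $V_T$ is differentiable at $a$, then $p(0)=\nabla V_T(a)$, and $\Gamma(a)$ is a singleton by Theorem 3.1(i). Thus the complement of $\Omega$ consists of points of nondifferentiability of a semiconvex function and of critical values of a $C^\infty$ map between open subsets of $\mathbb R^n$. Each of these two sets has Hausdorff dimension at most $n-1$, by [7, Ch. 4] and [12, Theorem 3.4.3] respectively. □

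We return to problem (P). For $\rho>0$, inequality (2.4) shows that $J\in[-\infty,\infty)$ is defined for every process. Let $V(x_0)$ be its supremum. We call $H$ *superlinear* if $H(t,x,p)/|p|\to\infty$ as $|p|\to\infty$, uniformly in $(t,x)$.

**Theorem 4.2.** *Let (B) hold, let $\omega$ be regularizing, and let $\rho>0$.*

(i) *Suppose that for some $K\ge0$ and all $x$ near $x_0$*

$$V(x)\le V(x_0)+K|x-x_0|. \tag{4.3}$$

*Then (P) has an optimal process. Every optimal process is generated by an extremal and hence has a locally bounded control. Condition (4.3) holds on a dense set of points $x_0$.*

(ii) *If $H$ is superlinear, then $V$ is Lipschitz, so (4.3) holds everywhere. Moreover, $p$ is bounded on $[0,\infty)$, and $\psi=e^{-\rho t}p$ satisfies $\psi(t)\to0$ and $\langle\psi(t),x(t)\rangle\to0$.*

(iii) *For every $k\ge2$ there is $\rho_k$, depending on the data and on $\omega$, such that the following holds for $\rho\ge\rho_k$, whether or not $H$ is superlinear. The function $V$ is of class $C^k$. For every $x_0$ exactly one extremal satisfies*

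$$x(0)=x_0,\qquad\sup_{t\ge0}|p(t)|\le2. \tag{4.4}$$

*A process is optimal if and only if it is generated by this extremal, and $p(0)=\nabla V(x_0)$.*

The use of the value function to obtain normality is familiar from the regular case [6].

**Proof.** (i) The utility is bounded above, and every process on $[0,T]$ can be continued with bounded utility by (4.2). Hence truncation at time $T$ changes the value by at most $Ce^{-\rho T}$. In particular, $V$ is bounded and continuous. Condition (4.3) holds at the maximum points of $V(x)-\lambda|x-a|^2$, and these approach any given $a$ as $\lambda\to\infty$.

Assume (4.3), and put $\theta(x)=|x|^2/(1+|x|^2)$. Given an optimal process $(x_*,u_*)$ and finitely many times $t_i>0$, add to $J$ the rewards $\varphi_i(x)=-\theta(x-x_*(t_i))$ as in $(P_T)$. To prove existence, use the same argument with no added rewards.

Let $\hat V$ be the new value, and let $\hat V_T$ be the value of its truncation at a large time $T$. Then $\hat V\le V$, $\hat V(x_0)=V(x_0)$, and $\hat V_T\to\hat V$ uniformly. By (4.3), the functions $\hat V_T(x)-(K+1)|x-x_0|$ have local maximum points $a_T\to x_0$. Every vector in $D^-\hat V_T(a_T)$ has norm at most $K+1$.

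Theorem 4.1 gives optimal broken extremals from $a_T$ with $|p(0)|\le K+1$. By (2.4), their integrals $\int_0^Te^{-\rho t}|u|^r\,dt$ are bounded. By Theorem 3.1(ii), (iii), a subsequence converges on compact intervals to a broken extremal on $[0,\infty)$ starting from $x_0$.

The contribution of the times after $T'$ is at most $Ce^{-\rho T'}$. So the total reward of the limit, including the $\varphi_i$, is at least $V(x_0)$. It follows that the limit is optimal in (P) and that $x(t_i)=x_*(t_i)$ for all $i$. Since $\nabla\theta(0)=0$, it has no jumps.

Let the finite sets $\{t_i\}$ increase to a dense subset of $[0,\infty)$. The resulting extremals are optimal and have $|p(0)|\le K+1$. Theorem 3.1 gives a limiting extremal with $x=x_*$. The utility of $(x_*,u_*)$ is at most $H(t,z+\omega)-\langle p,\dot x_*\rangle$, which is the utility of a process generated by this extremal. Optimality forces equality a.e., and this is (2.11).

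(ii) The tails of an optimal process are optimal. Comparison with (4.2) and (2.4) gives $\int_t^{t+1}|u|^r\le C$, uniformly in $t$. Hence on each unit interval (2.11) holds at some time with $|u|\le C$. At that time $H\le C(1+|p|)$, so $|p|\le C$ by superlinearity. By (3.5), $p$ is bounded on $[0,\infty)$. Also $x$ grows at most linearly, which gives both limits.

The same argument bounds $p(0)$ in the truncated problems, uniformly in $T\ge1$ and $x_0$. Their values are therefore uniformly Lipschitz, and so is $V$.

(iii) Put $\tau=1/\rho$. By (3.4), on the set $|p|\le2$ the backward flow over one step of length $\tau$ differs from the map $(x,p)\mapsto(x,p/e)$ by $O(\tau^{1/2})$ in $C^k$.

Let $\|\cdot\|_{C^k}$ be the largest of the supremum norms of the derivatives of orders $0,\dots,k$, and suppose that $\|\nabla\varphi\|_{C^k}\le1$. By Lemma 4.1, the graph of $\nabla S$ is the image of the graph of $\nabla\varphi$ under the backward flow. Hence, for large $\rho$,

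$$\|\nabla S\|_{C^k}\le e^{-1}+C_k\tau^{1/2}\le1.$$

Start with $\varphi=0$ at time $N\tau$, iterate, and let $N\to\infty$. The current values $V^j$ of the infinite-horizon problems started at the times $j\tau$ then belong to $C^k$, and $\|\nabla V^j\|_{C^{k-1}}\le1$.

The functions $V^j$ are uniformly bounded. So a process is optimal exactly when it is optimal on each interval $[j\tau,(j+1)\tau]$ for the terminal reward $V^{j+1}$. By Lemma 4.1, these are the processes generated by the extremal with $p(j\tau)=\nabla V^j(x(j\tau))$ for all $j$. This extremal satisfies (4.4) by (3.4).

Conversely, for an extremal satisfying (4.4), put $\delta_j=|p(j\tau)-\nabla V^j(x(j\tau))|$. At time $(j+1)\tau$ compare it with the point of the graph of $\nabla V^{j+1}$ that has the same $x$. Flowing both points backward gives

$$\delta_j\le(e^{-1}+C\tau^{1/2})\,\delta_{j+1}\le\delta_{j+1}/2$$

for large $\rho$. Since the $\delta_j$ are bounded, they all vanish. □

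A process is *finitely optimal* if its restriction to each $[0,T]$ maximizes $J_{0,T}$ among processes with the same endpoints (see [2]). This notion also applies when (2.1) diverges.

**Theorem 4.3.** *Let (B) hold, let $\omega$ be regularizing, let $H$ be superlinear, and let $\rho\in\mathbb R$. If some process joins $x_0$ to $x_1$ on $[0,T]$, then $J_{0,T}$ attains its maximum over such processes. Every maximizer is generated by an extremal and has a bounded control. Every finitely optimal process is generated by an extremal on $[0,\infty)$.*

**Proof.** Let $M$ be the supremum in question. In $(P_T)$ take the terminal reward $-\lambda\theta(x-x_1)$. If a maximizer $x_*$ is given, also add intermediate rewards $-\theta(x-x_*(t_i))$.

The value of this problem is at least $M$. Hence its optimal processes satisfy $\int|u|^r\le E$, with $E$ independent of $\lambda$ and of the $t_i$, and $x(T)\to x_1$ as $\lambda\to\infty$. Superlinearity bounds $\inf|p|$, as in the preceding proof. The intermediate jumps are bounded, so (3.5) bounds $p$ on $[0,T)$ independently of $\lambda$.

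A limit of these broken extremals joins $x_0$ to $x_1$, and its reward, including the intermediate terms, is at least $M$. It is therefore a maximizer, passes through the points $x_*(t_i)$, and has no intermediate jumps. Now (3.5) bounds its adjoint variable independently of the $t_i$. Refining the set $\{t_i\}$, we conclude as in Theorem 4.2(i).

For a finitely optimal process we obtain an extremal on each $[0,T]$. On any fixed interval these are uniformly bounded, by superlinearity and (3.5). A diagonal subsequence converges to an extremal on $[0,\infty)$ with the same trajectory, and optimality again gives (2.11). □

## 5. EXAMPLES

**Example 5.1 (singular minimizers).** Let $\Lambda(t,x,v)$ be Borel, locally bounded, and lower semicontinuous in $v$, with $\Lambda\ge|v|^r/c_0-c_0$ for some $r>1$ and $c_0\ge1$. Suppose that on bounded sets of $(t,x)$ it is Hölder in $t$ with a constant polynomial in $|v|$. For a regularizing $\omega$ consider

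$$\int_0^T\big[\Lambda(t,x+w,\dot x)-\langle\pi,\dot x\rangle\big]\,dt\to\min,\qquad x(0)=x_0,\quad x(T)=x_1. \tag{5.1}$$

By coercivity, the paths that are no worse than the straight segment lie in a fixed ball. Outside a sufficiently large ball replace $\Lambda$ by $|v|^r$, and freeze its time argument for $t>T$. This changes neither that set of paths nor their costs. With $f=u$, $g=-\Lambda$, and $\rho=0$, assumption (B) holds and $H$ is superlinear.

By Theorem 4.3, *problem (5.1) has a minimizer among absolutely continuous paths, and every minimizer is Lipschitz.* In particular, there is no Lavrentiev gap between the Lipschitz and the absolutely continuous paths.

This applies to the Lagrangians of Ball and Mizel [4], such as $(x^3-t^2)^2v^{14}+\epsilon v^2$. Without the perturbation, for suitable $\epsilon>0$ and endpoints, its minimizers have unbounded derivatives.

**Example 5.2 (a fixed cost and a threshold).** We keep the capital dynamics of the example in [2], but give the firm a threshold technology and a fixed cost of investing:

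$$\int_0^\infty e^{-\rho t}\big[\mathbf 1_{\{x\ge1\}}-c\,\mathbf 1_{\{u>0\}}\big]dt\to\max,\qquad\dot x=-\nu x+u,\quad u\in[0,1],\quad x(0)=1.$$

Here $c,\nu\in(0,1)$.

This problem has no solution for any $\rho>0$. Indeed, put $y=(x-1)^+$. The utility is at most $(1-c\nu)\mathbf 1_{\{x\ge1\}}-c(\dot y+\nu y)$. Integration by parts gives $J\le(1-c\nu)/\rho$. Equality would require $x\equiv1$, hence $u=\nu$, and also $u=\mathbf 1_{\{u>0\}}$, which is impossible. On the other hand, rapid switching between $u=1$ and $u=0$ just above the threshold approaches the bound.

Now perturb the problem as in (2.1), (2.2) by a regularizing path. The state remains in a bounded invariant interval. Truncating the drift far outside that interval makes (B) hold. In the relevant region,

$$H(x,p)=\mathbf 1_{\{x\ge1\}}-\nu xp+(p-c)^+.$$

For large $\rho$, Theorem 4.2(iii) gives a unique optimal trajectory. The firm invests at the full rate when $p+\pi>c$ and does not invest when $p+\pi<c$. By Lemma 2.2, equality occurs only on a null set of times.

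Let $\ell(s)$ be the density at the level $1$ of the occupation measure of $x+w$ on $[0,s]$. The adjoint equation reads $dp=[(\rho+\nu)p+\nu\pi]\,dt-d\ell$. Since $p$ is bounded,

$$p(t)=\int_t^\infty e^{-(\rho+\nu)(s-t)}\big(d\ell(s)-\nu\pi(s)\,ds\big).$$

This is the Cauchy type formula of [1, 2], with the marginal product of capital replaced by the local time of the capital stock at the threshold.
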